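# A short proof of the relation between inefficiency constants of two schemes for main sensitivity indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Badowski introduced two unbiased Monte Carlo schemes, E and EM, for the main sensitivity indices of stochastic models, and proved that their inefficiency constants satisfy $d_{EM}\le d_E\le 2d_{EM}$. His proof of the lower bound uses the ANOVA decomposition and a covariance lemma that assumes finite fourth moments. We obtain this bound from Fubini's theorem and one application of the inequality $\mathbb E Z^2\ge(\mathbb EZ)^2$. The argument needs only second moments and gives the stronger bound $d_{EM}+d_O\le d_E$, where $d_O$ is the constant of the corresponding scheme for the model with its noise averaged out. Examples show that the factors 1 and 2 are optimal and that the lower bound can fail for vector-valued outputs.

## Introduction

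The output of a stochastic simulation depends on the parameters of the model and on the random numbers used to run it. When the parameters are uncertain, the influence of one of them can be measured by its main sensitivity index, the variance of the conditional expectation of the output given that parameter. Such indices are usually estimated by Monte Carlo (MC) methods. Simulations are expensive, so an estimation scheme is judged by its inefficiency constant, which is the variance of its estimator times the number of simulations it uses.

For deterministic models, estimators of these indices have been compared among others by Janon et al. [4], Owen [5] and Azzini et al. [3]. Zhang and Chen [6] compare pick-freeze and nested estimators under a common budget. For stochastic models, Badowski [1, Section 4.5] proposed a scheme E and a scheme EM of half its cost. The principal comparison theorem of [1], which is our subject, states that the inefficiency constant of E lies between that of EM and twice that of EM. His later thesis [2] reviews such inequalities and derives further ones. We had access only to the opening sections of [2], so we compare our argument with the proof in [1, Appendix B], the only earlier proof we know.

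The upper bound just says that averaging does not increase variance. The content of the theorem is the lower bound. We prove it by fixing both sampled values of the parameter under study. The mixed moment to be bounded then becomes the integral of a square, and one Cauchy–Schwarz step bounds it below by the second moment of another unbiased estimator of the same index.

This Cauchy–Schwarz step is classical. In graph theory it bounds the density of four-cycles below by the squared density of paths with two edges (see [7, Chapter 5]). The idea of regrouping a product of four differences into two pairs is already in [1]. Our contribution is a choice of conditioning and pairing that makes the rest of the original proof unnecessary.

Chapter 1 defines the schemes. Chapter 2 contains the theorem, its proof and a comparison with the original argument, and Chapter 3 gives two examples. The two textbook facts on which the proof rests are recalled in Appendix A. No result of [1] or [2] is used.

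## 1. Estimation schemes

### 1.1. Model and sensitivity indices

Let $P=(P_1,\dots,P_N)$, with $N>2$, be the vector of parameters, and let $R$ be the noise variable. We assume that $P_1,\dots,P_N,R$ are independent. The output is $f(P,R)$, where $f$ is real-valued and measurable and
$$\mathbb E f(P,R)^2<\infty .$$
The mean output is $\tilde f(p)=\mathbb E f(p,R)$. The main sensitivity index with respect to $P_k$, which is the same for the output and the mean output, is
$$V_k=\operatorname{Var}\big(\mathbb E(f(P,R)\mid P_k)\big)<\infty .$$

### 1.2. Schemes EM, E and O

Let $P[0],P[1]$ be copies of $P$ and let $R_0,R_1$ be copies of $R$, all four independent. Exchanging the $k$-th coordinates of $P[0]$ and $P[1]$ gives vectors $P_{(k)}[0]$ and $P_{(k)}[1]$ respectively. For $i,j\in\{0,1\}$ put
$$s[i][j]=f(P[i],R_j),\qquad s_k[i][j]=f(P_{(k)}[i],R_j).$$
The estimators of $V_k$ in schemes EM and E are
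$$V_{k,EM}=\tfrac12\big(s[0][0]-s_k[0][0]\big)\big(s_k[1][1]-s[1][1]\big),\tag{1.1}$$
$$V_{k,E}=\tfrac14\sum_{i=0}^1\big(s[i][0]-s_k[i][0]\big)\big(s_k[1-i][1]-s[1-i][1]\big).\tag{1.2}$$
If the mean output could be evaluated exactly, one could apply to it the scheme for deterministic models called O in [1]:
$$V_{k,O}=\tfrac12\big(\tilde f(P[0])-\tilde f(P_{(k)}[0])\big)\big(\tilde f(P_{(k)}[1])-\tilde f(P[1])\big).\tag{1.3}$$
Every factor in (1.1)–(1.3) is square integrable, so the three estimators are integrable. Their variances are therefore well defined in $[0,\infty]$.

### 1.3. Inefficiency constants

One MC step for all $N$ indices uses the $n=2(N+1)$ parameter vectors $P[i],P_{(1)}[i],\dots,P_{(N)}[i]$, $i\in\{0,1\}$. Since $N>2$, these are $n$ different selections of coordinates from $P[0]$ and $P[1]$. Schemes EM and O make one function evaluation at each vector, and scheme E makes two. Their inefficiency constants for $V_k$ are thus
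$$d_{EM}=n\operatorname{Var}(V_{k,EM}),\qquad d_E=2n\operatorname{Var}(V_{k,E}),\qquad d_O=n\operatorname{Var}(V_{k,O}).\tag{1.4}$$

## 2. Relation between inefficiency constants

### 2.1. The theorem and its proof

**Theorem 1.** *Under the assumptions of Section 1.1, for every $k$ we have, in $[0,\infty]$,*
$$d_{EM}+d_O\le d_E\le 2d_{EM}.\tag{2.1}$$
*In particular $d_{EM}\le d_E\le 2d_{EM}$.*

*Proof.* Let $X_i$ be the $k$-th coordinate of $P[i]$ and $Y_i$ the vector of its other coordinates, and write the arguments of $f$ accordingly as $(x,y,r)$. Below, $dy$ denotes integration with respect to the distribution of $Y_0$, and $dr$, $dr'$ with respect to that of $R$. Put
$$h(y,r)=f(X_0,y,r)-f(X_1,y,r),\qquad u(y)=\int h(y,r)\,dr,$$
$$A=h(Y_0,R_0)\,h(Y_1,R_1),\qquad B=h(Y_1,R_0)\,h(Y_0,R_1),\qquad C=u(Y_0)\,u(Y_1).$$
Definitions (1.1)–(1.3) then read
$$V_{k,EM}=\frac A2,\qquad V_{k,E}=\frac{A+B}4,\qquad V_{k,O}=\frac C2.\tag{2.2}$$

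Fix $X=(X_0,X_1)$ and let $\mathbb E_X$ denote expectation over the remaining variables. For almost every $X$ the function $h$ is square integrable, and each of $A,B,C$ is a product of two independent factors. Hence
$$\mathbb E_XA=\mathbb E_XB=\mathbb E_XC=\Big(\int u\,dy\Big)^2,\qquad \mathbb E_XA^2=\mathbb E_XB^2<\infty .\tag{2.3}$$
In particular $AB$ is integrable for fixed $X$. Integrating it first over $Y_0$ and $Y_1$, and then using $\mathbb EZ^2\ge(\mathbb EZ)^2$, we get
$$
\begin{aligned}
\mathbb E_X(AB)&=\iint\Big(\int h(y,r)h(y,r')\,dy\Big)^2dr\,dr'\\
&\ge\Big(\iiint h(y,r)h(y,r')\,dy\,dr\,dr'\Big)^2=\Big(\int u^2\,dy\Big)^2=\mathbb E_XC^2 .
\end{aligned}\tag{2.4}
$$
Together with $(A+B)^2\le2A^2+2B^2$ this gives
$$\mathbb E_XA^2+\mathbb E_XC^2\le\tfrac12\,\mathbb E_X(A+B)^2\le2\,\mathbb E_XA^2 .$$
All terms are nonnegative, so we may average over $X$. By (2.2),
$$\mathbb EV_{k,EM}^2+\mathbb EV_{k,O}^2\le2\,\mathbb EV_{k,E}^2\le2\,\mathbb EV_{k,EM}^2 .\tag{2.5}$$
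By (2.3) the three estimators have the same mean $\frac12\mathbb E(\int u\,dy)^2$. It equals $V_k$, because $\int u\,dy$ is the difference of two independent copies of $\mathbb E(f(P,R)\mid P_k)$. Subtracting $2V_k^2$ throughout (2.5) and multiplying by $n$ gives (2.1). ∎

The assumption $N>2$ was needed only to count evaluations. When a single index is estimated, schemes EM, E and O use 4, 8 and 4 evaluations, so the same proof with $n=4$ covers these subschemes.

### 2.2. Comparison with the original proof

In our notation, the proof in [1, Appendix B] assumes $\mathbb Ef(P,R)^4<\infty$ and takes the ANOVA decomposition of the output as a function of three arguments. It then applies the pick-freeze identity, a separate theorem there, three times: to the mean of $A$, to the covariance of $h(Y_0,R_0)h(Y_1,R_0)$ with $h(Y_0,R_1)h(Y_1,R_1)$, and to the common mean of these two products. The results are combined into
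$$\operatorname{Cov}(A,B)=\operatorname{Var}\Big(\mathbb E\big(h(Y_0,R_0)h(Y_1,R_0)\mid X,Y_0,Y_1\big)\Big)+4V_{k,R}\,(2V_k+V_{k,R}).$$
Here $V_{k,R}$ is the interaction index of $P_k$ and $R$, which is nonnegative by the ANOVA decomposition.

That argument pairs the factors sharing a noise variable, and must then evaluate the mean of a pair and compare it with the mean of $A$. In (2.4) we pair the factors sharing $Y_i$ and keep $X$ fixed. The resulting lower bound is already the second moment of a variable with the same mean as $A$, so no such comparison is needed. Formula (2.4) thus replaces the covariance lemma, the pick-freeze identity and the ANOVA decomposition. Fixing $X$ also removes the fourth moment assumption, since it makes the two factors of $A$ independent.

## 3. Examples

In both examples $k=1$, the parameter $P_1$ is uniform on $\{-1,1\}$, and the output does not depend on $P_3,\dots,P_N$. For $\Delta=X_0-X_1$ we have $\mathbb E\Delta^2=2$ and $\mathbb E\Delta^4=8$. By (1.4) and (2.2),
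$$\frac{d_E}{d_{EM}}=1+\frac{\operatorname{Cov}(A,B)}{\operatorname{Var}(A)}.\tag{3.1}$$

### 3.1. Matching model

Let $P_2$ and $R$ be uniform on $\{1,\dots,m\}$, and let $f(P,R)=P_1\mathbf 1_{\{P_2=R\}}$. Then
$$A=\Delta^2\,\mathbf 1_{\{Y_0=R_0,\;Y_1=R_1\}},\qquad AB=\Delta^4\,\mathbf 1_{\{Y_0=Y_1=R_0=R_1\}},$$
where we identify $Y_i$ with the second coordinate of $P[i]$. Thus $\mathbb EA=\mathbb EB=2/m^2$, $\mathbb EA^2=8/m^2$ and $\mathbb E(AB)=8/m^3$, and (3.1) gives
$$\frac{d_E}{d_{EM}}=1+\frac{2m-1}{2m^2-1}.$$
The ratio equals 2 for $m=1$ and tends to 1 as $m\to\infty$. So neither factor in $d_{EM}\le d_E\le2d_{EM}$ can be improved. That the factor 2 is attained was already noted in [1]. For $m=1$ we have $A=B=C$, and both inequalities in (2.1) are equalities.

### 3.2. Model with a vector-valued output

As observed in [1], the schemes can be applied to vector-valued outputs if products are replaced by scalar products. The lower bound does not carry over to that setting, even in dimension two.

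Let $P_2$ and $R$ be uniform on $\{0,\pi/2\}$, and let
$$f(P,R)=P_1\big(\cos(P_2+R),\ \sin(P_2+R)\big).$$
With the same identification of $Y_i$, put $\alpha=Y_0-Y_1$ and $\beta=R_0-R_1$. Then
$$A=\Delta^2\cos(\alpha+\beta),\qquad B=\Delta^2\cos(\alpha-\beta),\qquad AB=\tfrac12\Delta^4(\cos2\alpha+\cos2\beta).$$
The variables $\Delta,\alpha,\beta$ are independent. We have $\mathbb E\cos\alpha=\frac12$ and $\mathbb E\sin\alpha=\mathbb E\cos2\alpha=0$, and likewise for $\beta$. Hence $\mathbb EA=\mathbb EB=\frac12$ and $\mathbb E(AB)=0$. So $\operatorname{Cov}(A,B)=-\frac14$, and (3.1) gives $d_E<d_{EM}$.

## Appendix A. Background from probability

**Fubini–Tonelli theorem.** Let $U,W$ be independent and let $g(U,W)$ be nonnegative or integrable. Then $\mathbb Eg(U,W)$ can be computed by integrating over the distributions of $U$ and $W$ in either order, and integrating over $W$ alone gives $\mathbb E(g(U,W)\mid U)$.

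Applied to $f^2$, this shows that $\iint h^2\,dy\,dr<\infty$ for almost every $X$. It also justifies the change of order in the triple integral in (2.4), because $2|h(y,r)h(y,r')|\le h(y,r)^2+h(y,r')^2$.

**Nonnegativity of variance.** For an integrable real random variable $Z$ we have $\operatorname{Var}(Z)=\mathbb EZ^2-(\mathbb EZ)^2\in[0,\infty]$. In (2.4) this is applied, for fixed $X$, to $Z=\int h(y,R_0)h(y,R_1)\,dy$.
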